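\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rp}{\mathbb R^g_{++}}

\title{Informative abstention identifies the Bayes classifier\\ under unknown label noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider classification from a single oracle that may abstain and whose returned labels pass through an unknown confusion matrix. The class posterior is nonparametric, and there are no verified labels, anchor points, or repeated annotations. Returned labels alone then fail to determine the Bayes classifier. We show that abstentions determine it when response is governed by an unknown permutation-symmetric function of the posterior. Under support and labeling conditions, this holds for almost every such function, even if response also depends on the unobserved class. With at least three classes and an unknown link to entropy, the entire posterior and the confusion matrix are identified. For class-independent response that increases away from the uniform posterior, we find every mechanism for which identification can fail. Near the uniform posterior, these are the functions of the Gini index and, for three, five, eight, or nine classes, the functions invariant under a larger dihedral group, $H_4$, $E_7$, or $E_8$, respectively. Finally, a sequential acquisition rule estimates the required correction at the root-$n$ rate in any feature dimension. Learning procedures designed for correct labels can then be run with a constant-factor increase in the query budget.
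\end{abstract}

\noindent\textbf{Keywords:} Active learning, Abstention, Label noise, Identifiability, Nonignorable nonresponse, Reflection groups

\section{Introduction}\label{sec:intro}

An annotator who skips difficult cases usually also makes mistakes on some of the cases that are answered. The mistakes need not be balanced: one class may be over-reported, and another may be skipped more often. Two questions follow. Can the true Bayes classifier be recovered from such an annotator when no label can be verified, and how many queries does the recovery cost?

Likelihood-based work has shown that uncertainty-dependent missingness is informative about a classifier \citep{ahfock2019,ahfock2020,wang2026}. Our starting point is the acquisition framework of \citet{sm2026}, who compute the information in an oracle's response outcome and allocate queries according to its effect on zero--one risk. Their model is parametric, returned labels are correct, and response is conditionally independent of the class. Abstention then changes the constant in an excess risk of order $1/n$. Their real-data replay substitutes benchmark labels for the workers' answers, and they leave annotation error and class-dependent response open.

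These two complications change the nature of the problem. Under an unknown confusion matrix the Bayes classifier is in general not identified \citep{bakshi2023}, and only uniform label flipping can always be ignored \citep{zhu2024}. One remedy assumes that some observations have a nearly certain class \citep{scott2013}, or that the posteriors are sufficiently scattered toward the boundary of the simplex \citep{li2021}. Another uses several annotations of one observation, or of neighbors assumed to share its label \citep{dawid1979,zhu2021,liu2023}. Others rely on a parametric posterior \citep{hausman1998}, conditionally independent features \citep{liu2023}, or a supplied probability that each label is correct \citep{berthon2021}. Class-dependent nonresponse is commonly handled through an instrument \citep{wang2014}.

The closest precedents for our approach concern binary decisions. \citet{yan2016} locate a decision boundary from an abstention rate that rises toward it, assuming that returned labels favor the correct side. Response times play a related role in revealing preferences \citep{konovalov2019,alos2021}. Symmetry as a source of identification is also familiar from location mixtures \citep{bordes2006,hunter2007}. Thus the idea that hesitation marks a binary boundary is not new. To our knowledge, it has not been shown that abstention resolves an unknown multiclass confusion matrix, nor determined when it fails to do so.

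Let $\tau(y)$ be the vector of posterior probabilities of $g$ classes. In our model, the probabilities of the $g$ possible returned labels at $y$ form the vector
\[
v(y)=r\{\tau(y)\}\,M\tau(y).
\]
The matrix $M$ contains the annotation errors and the class-specific response rates. The function $r$ describes the effect of difficulty and is unchanged when the classes are renamed. All three of $\tau$, $r$, and $M$ are unknown. The vectors $r(t)t$ form a hypersurface that is symmetric about each hyperplane $t_j=t_k$, and the data reveal part of its image under $M$. The mirrors of this image are the Bayes boundaries. Identification therefore depends on whether the hypersurface has other symmetries that could be mistaken for them.

We obtain four results.
\begin{enumerate}
\item The Bayes classifier is identified for almost every symmetric $r$, and for the logistic entropy mechanism used by \citet{sm2026}. The investigator need not know the form of $r$ (Theorem~\ref{thm:rigid} and Proposition~\ref{prop:rigid}).
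\item If $g\geq3$ and $r$ is an unknown function of entropy, then $\tau$ and $M$ are identified from any open set of posterior values, however small (Theorem~\ref{thm:entropy}).
\item For class-independent response that increases away from the uniform posterior, we give a necessary and sufficient condition on $r$. Apart from functions of the Gini index, failure is possible only for $g\in\{3,5,8,9\}$ (Theorem~\ref{thm:classification}).
\item Under first-order smoothness, queries at $g^2-2$ adaptively located pairs of feature values estimate the correction at rate $n^{-1/2}$. An unbiased oracle can then be simulated at a constant number of queries per label (Theorem~\ref{thm:rate} and Corollary~\ref{cor:simulation}).
\end{enumerate}

Section~\ref{sec:model} sets out the model. Sections~\ref{sec:rigid}--\ref{sec:exceptions} treat identification, and Section~\ref{sec:adaptive} treats acquisition. A binary illustration and a discussion follow. All proofs are in the Supplementary Material.

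\section{Statistical framework and unreliable oracle response}\label{sec:model}

Let $Y$ be a feature vector and $Z\in\{1,\ldots,g\}$ its class, where $g\geq2$. The posterior $\tau(y)$, with components $\tau_k(y)=\Pr(Z=k\mid Y=y)$, takes values in the probability simplex $\Delta$. Open subsets of $\Delta$ are taken within its relative interior $\Delta^\circ$. Write $|x|=\mathbf 1^\top x$, let $\Rp$ be the open positive orthant, and put
\[
u=\mathbf 1/g,\qquad J=u\mathbf 1^\top,\qquad P=I-J,\qquad V=\{z\in\mathbb R^g:|z|=0\}.
\]
The group $S_g$ of permutation matrices acts on $\Delta$ and on $V$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

A query produces a response indicator $R$ and, if $R=1$, a reported label $W$. We assume
\begin{equation}\label{eq:model}
\Pr(R=1,W=j\mid Y=y,Z=k)=r\{\tau(y)\}M_{jk}.
\end{equation}
The \emph{mechanism} $r:\Delta\to(0,\infty)$ is continuous and satisfies $r(\Pi t)=r(t)$ for all $\Pi\in S_g$. Positive continuous functions of the entropy, the largest posterior probability, or the Gini index are examples. The matrix $M$ is nonnegative and nonsingular. Its column sums are the relative response rates of the classes, and its normalized columns form the confusion matrix. We fix the common scale of $r$ and $M$ by $|Mu|=1$. Correct labels with class-independent response correspond to $M=I$.

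By \eqref{eq:model}, the outcome of a query at $y$ has a law determined by
\begin{equation}\label{eq:v}
v(y)=\{\Pr(R=1,W=j\mid Y=y)\}_{j=1}^g=r\{\tau(y)\}M\tau(y).
\end{equation}
Two models $(\tau,r,M)$ and $(\tau',r',M')$ with the same feature distribution are \emph{equivalent} if $v(Y)=v'(Y)$ almost surely. Each sampling unit is annotated at most once, so no acquisition rule can distinguish equivalent models. Primes always denote a second object, and a dot denotes the derivative of a scalar function.

We use the following conditions.
\begin{enumerate}
\item[(C1)] $\tr M>\tr(M\Pi)$ for all $\Pi\in S_g\setminus\{I\}$, and $\tr M>2$ if $g\geq3$.
\item[(C2)] $\Pr\{\tau_j(Y)>\tau_k(Y)\}>0$ for all $j\neq k$.
\item[(C3)] The support of $\tau(Y)$ is the closure of a connected open subset of $\Delta$.
\end{enumerate}
The first part of (C1) names the classes so that they agree best with the reports. The second part says that a label returned at $\tau=u$ is correct with probability greater than $2/g$. It prevents the most probable class from being confused with the least probable one. Condition (C2) holds whenever each class is the unique Bayes prediction with positive probability. Condition (C3) allows the support to be arbitrarily small and far from the boundary of $\Delta$.

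These conditions do not make the returned labels sufficient. Suppose that $M$ has positive entries and that $\tau(Y)$ is confined to a compact subset of $\Delta^\circ$. Every $M'$ near $M$, combined with $\tau'\propto M'^{-1}M\tau$, gives the same law of $W$ given $Y$ and $R=1$. Only the response probability can separate these explanations.

\section{Identification through symmetry of the response}\label{sec:rigid}

For nonzero $x\geq0$, define
\begin{equation}\label{eq:gauge}
F(x)=\frac{|x|}{r(x/|x|)}.
\end{equation}
This function is homogeneous of degree one and invariant under $S_g$, and $\{F=1\}$ is the hypersurface $\{r(t)t:t\in\Delta\}$. Call $r$ \emph{rigid} if the following holds: whenever a nonsingular matrix $L$ maps a nonempty open set $U\subset\Rp$ into $\Rp$ and $F(Lx)=F(x)$ on $U$, we have $L\in S_g$.

\begin{theorem}\label{thm:rigid}
Suppose that $(\tau,r,M)$ satisfies \textup{(C1)--(C3)} and that $r$ is rigid. Let $(\tau',r',M')$ be any equivalent model satisfying \textup{(C1)} and \textup{(C2)}. Then, for some $\kappa>0$,
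\begin{equation}\label{eq:conclusion}
\tau'(Y)-u=\kappa\{\tau(Y)-u\}\quad\text{almost surely},\qquad M'=M(J+\kappa^{-1}P).
\end{equation}
\end{theorem}

See Supplementary Section~\ref{supp:rigid} for the proof.

Under \eqref{eq:conclusion}, the two models rank the classes identically and have the same Bayes classifier. The excess risk of every classifier is multiplied by the same constant $\kappa$. This remaining ambiguity is uniform label flipping. It cannot be removed under symmetry alone, since rescaling the argument of $r$ about $u$ preserves symmetry.

A constant mechanism has a linear $F$ and is not rigid. Rigidity is nevertheless typical. Let $H(t)=-\sum_kt_k\log t_k$. An \emph{entropy mechanism} is one of the form $r=h\circ H$, with $h$ positive and continuously differentiable. It is \emph{nowhere flat} if $h$ is constant on no interval.

\begin{proposition}\label{prop:rigid}
\begin{enumerate}
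\item[\textup{(a)}] Let $r_0$ be any mechanism that is continuously differentiable on $\Delta^\circ$. Let $\mathcal P$ be the space of symmetric polynomials of degree at most $g(2g^2+1)$. Then $r_0e^{q}$ is rigid for Lebesgue-almost every $q\in\mathcal P$.
\item[\textup{(b)}] For $g\geq2$, every mechanism proportional to $\operatorname{logit}^{-1}(\eta_0+\eta_1H)$ with $\eta_1\neq0$ is rigid.
\item[\textup{(c)}] For $g\geq3$, every nowhere flat entropy mechanism is rigid.
\end{enumerate}
\end{proposition}

See Supplementary Section~\ref{supp:examples} for the proof. Part (a) uses ``almost every'' in the sense of prevalence \citep{hunt1992}. In each case the assumption concerns only the true mechanism. The competing mechanism $r'$ in Theorem~\ref{thm:rigid} is arbitrary.

\section{Entropy-linked response and the full posterior}\label{sec:entropy}

Knowing that difficulty is measured by entropy removes the factor $\kappa$. It also removes the need to observe any decision boundary.

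\begin{theorem}\label{thm:entropy}
Let $g\geq3$, and consider two equivalent models with entropy mechanisms, both satisfying the first part of \textup{(C1)}. Suppose that $r$ is nowhere flat and that the support of $\tau(Y)$ contains a nonempty open subset of $\Delta$. Then $M'=M$ and $\tau'(Y)=\tau(Y)$ almost surely.
\end{theorem}

See Supplementary Section~\ref{supp:entropy} for the proof.

The two links may differ, and neither has to be monotone or analytic. The theorem recovers the confusion matrix, the relative response rates of the classes, and the posterior simultaneously. The open set may lie inside a single Bayes region. This strength comes from the specific form of $H$, whereas Theorem~\ref{thm:rigid} requires the investigator to assume only symmetry.

\section{Mechanisms for which identification fails}\label{sec:exceptions}

We now retain unknown label noise but take response to be conditionally independent of the class. In this setting the failures can be listed completely, with no differentiability assumption.

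Call $r$ \emph{increasing} if it is strictly increasing along every ray from $u$. Let $\mathcal M$ be the class of models in which $r\leq1$ is increasing, $M$ has unit column sums and satisfies (C1), and the support of $\tau(Y)$ contains a neighborhood of $u$.

Call $r$ \emph{exceptional} if, on some ball about the origin of $V$, the function $z\mapsto r(u+z)$ is invariant under a group $G$ of orthogonal maps that contains $S_g$ and appears in Table~\ref{tab:groups}. Invariance under the full orthogonal group $O(V)$ means that $r$ is locally a function of the Gini index $1-\sum_kt_k^2$.

\begin{table}[ht]
\centering
\caption{Symmetry groups that obstruct identification.}\label{tab:groups}
\begin{tabular}{ll}
\toprule
Number of classes & Group $G$\\
\midrule
$g\geq3$ & $O(V)$\\
$g=3$ & dihedral group of order $6m$, with $m\geq2$\\
$g=5$ & reflection group of type $H_4$\\
$g=8$ & reflection group of type $E_7$\\
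$g=9$ & reflection group of type $E_8$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:classification}
Let $r\leq1$ be an increasing mechanism.
\begin{enumerate}
\item[\textup{(a)}] If $r$ is not exceptional, then any two equivalent models $(\tau,r,M)$ and $(\tau',r',M')$ in $\mathcal M$ satisfy \eqref{eq:conclusion} for some $\kappa>0$.
\item[\textup{(b)}] If $r$ is exceptional, then there are equivalent models $(\tau,r,M)$ and $(\tau',r',M')$ in $\mathcal M$ whose Bayes classifiers are almost surely unique and disagree with positive probability.
\end{enumerate}
\end{theorem}

See Supplementary Section~\ref{supp:classification} for the proof.

Every row of the table occurs. For a finite $G$, take $r(u+z)=\frac12+\epsilon\max_\beta\beta^\top z$, where $\beta$ ranges over the roots of $G$ and $\epsilon>0$ is small. In the situation of part (b), no acquisition rule and estimator can be consistent under both models.

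With two classes, no mechanism is exceptional. A strictly increasing function of $\max_kt_k$ is never exceptional, since its sublevel sets near $u$ are simplices with symmetry group $S_g$. For $g\geq4$, all groups in the table contain $-I$, so it suffices that $r(u+z)\neq r(u-z)$ for some arbitrarily small $z$. Entropy and the Gini index, which often serve as interchangeable measures of uncertainty, fall on opposite sides of the identification problem when $g\geq3$.

\section{Adaptive acquisition with mirror pairs}\label{sec:adaptive}

The identification arguments use the function $v$, whose estimation is nonparametric. Active selection avoids this cost. We work in the large-pool idealization: the investigator may choose any feature value $y$ and submit a fresh unit with that value. Its outcome follows \eqref{eq:v}, independently of the past. We strengthen (C3) as follows.
\begin{enumerate}
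\item[(C4)] The support of $Y$ is $\mathcal Y=[0,1]^p$. The map $\tau:\mathcal Y\to\Delta^\circ$ and the restriction of $r$ to $\Delta^\circ$ are continuously differentiable. If $\mathcal Y^\circ$ is the set of interior points at which $D\tau$ has rank $g-1$, then $\tau(\mathcal Y^\circ)$ is connected and dense in $\tau(\mathcal Y)$.
\end{enumerate}
Define the \emph{decoder}
\begin{equation}\label{eq:decoder}
B_0=(aP+bJ)M^{-1},\qquad a=\|PM^{-1}\|^{-1},\quad b=\|JM^{-1}\|^{-1}.
\end{equation}
It is unchanged by the transformation \eqref{eq:conclusion}. Moreover,
\begin{equation}\label{eq:decoded}
PB_0v(y)=a\,r\{\tau(y)\}\{\tau(y)-u\},
\end{equation}
so the largest component of $PB_0v(y)$ marks the Bayes class.

Call $(y,y')$ a \emph{mirror pair} for a transposition $\sigma$ if $\tau(y')=\sigma\tau(y)$. Such a pair satisfies $B_0v(y')=\sigma B_0v(y)$. Of these $g$ equations, $g-1$ serve to locate $y'$, and one constrains the decoder. Our rule uses a pilot to choose $g^2-2$ approximate pairs, and then refines the pairs and the decoder together.

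\begin{theorem}\label{thm:rate}
There is a sequential acquisition rule, depending only on $n$, $g$, and $p$, that makes at most $n$ queries and returns a matrix $\widehat B_n$ with the following property. Under every model with a rigid mechanism that satisfies \textup{(C1)}, \textup{(C2)}, and \textup{(C4)},
\[
\|\widehat B_n-B_0\|=O_p(n^{-1/2}).
\]
\end{theorem}

Supplementary Section~\ref{supp:rate} contains the rule and its analysis. The exponent does not depend on the feature dimension, although only one continuous derivative is assumed.

Now consider a \emph{reference oracle} that always responds and draws its label from
\[
\bar\tau(y)=u+(2g)^{-1}PB_0v(y).
\]
By \eqref{eq:decoded}, $\bar\tau$ has the same Bayes classifier as $\tau$. The excess risk of any classifier under $\bar\tau$ lies between $a\min r/(2g)$ and $a\max r/(2g)$ times its true excess risk. The reference oracle thus supplies correct labels for a problem with comparable excess risks.

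\begin{corollary}\label{cor:simulation}
Under the conditions of Theorem~\ref{thm:rate}, for every $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$ and the model, with the following property. For every $n$, any adaptive procedure that makes $n$ queries to the reference oracle can be simulated with at most $Cn$ queries to the actual oracle, up to total variation distance $\epsilon$ in the law of its output.
\end{corollary}

See Supplementary Section~\ref{supp:simulation} for the proof.

Any excess-risk guarantee that a passive or active learner has under $\bar\tau$ therefore transfers to the true problem. The budget and the risk bound change by constant factors, and the failure probability increases by at most $\epsilon$.

\section{Binary illustration}\label{sec:illustration}

Let $\tau_1(Y)$ be uniform on $[0.2,0.8]$, and take
\[
M=\begin{pmatrix}0.9&0.3\\0.1&0.7\end{pmatrix}.
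\]
A returned label equals $1$ with probability $\pi=0.3+0.6\tau_1$. The labels are explained equally well by a perfect annotator and the posterior $\tau_1'=\pi$. That explanation places the boundary at $\tau_1=1/3$, and its excess risk is
\[
\frac1{0.6}\int_{1/3}^{1/2}(1-2t)\,dt\approx0.046
\]
however many labels are collected.

Under any increasing mechanism, the response probability is a function of $\pi$ that is symmetric about $0.6$. For instance, observations with $\pi=0.48$ and $\pi=0.72$ form a mirror pair and are skipped equally often. Their midpoint gives the correct threshold. With more classes, the point of maximal abstention determines only $Mu$. The directions of the boundaries must be read from the shape of the response surface, and this is where the groups of Table~\ref{tab:groups} enter.

\section{Discussion and conclusions}\label{sec:discussion}

When labels are correct, informative abstention affects the precision with which a classifier is estimated. When labels are unreliable, it can decide whether the classifier is learnable at all. The identifying assumption is that difficulty depends on the posterior without regard to the names of the classes. No parametric form is needed for the posterior or the response mechanism.

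That assumption is substantive. It excludes an oracle whose abstentions follow its own biased beliefs, or depend on features beyond the posterior. The matrix $M$ is taken to be constant. The posteriors must also fill an open set, which for a smooth $\tau$ requires $p\geq g-1$. These conditions replace anchor points and repeated annotations and are not implied by them.

The list of failures in Theorem~\ref{thm:classification} is complete for the class $\mathcal M$. For class-dependent response we have given sufficient conditions only. The constants in Section~\ref{sec:adaptive} depend on the model and may be large near a nonrigid mechanism. The pilot searches over infinite-dimensional compact sets, so Theorem~\ref{thm:rate} concerns the number of queries and makes no claim about computation or finite-sample performance.

\clearpage
\begin{center}{\Large\bfseries Supplementary Material}\end{center}
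\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}

\subsection{Two preliminary lemmas}

Consider two equivalent models, and let $F$ and $F'$ be given by \eqref{eq:gauge}. Put $A=M'^{-1}M$, and let $\Omega$ be the support of $\tau(Y)$. Neither lemma below, nor the proof of Theorem~\ref{thm:rigid}, uses the requirement that response probabilities be at most one.

\begin{lemma}\label{lem:transfer}
Almost surely, $\tau'(Y)=A\tau(Y)/|A\tau(Y)|$. For every positive multiple $x$ of a point of $\Omega$, we have $Ax\geq0$ and $F'(Ax)=F(x)$.
\end{lemma}

\begin{proof}
Equivalence gives $r'(\tau')\tau'=A\{r(\tau)\tau\}$ almost surely, which proves the first claim. Since $F\{r(\tau)\tau\}=1=F'\{r'(\tau')\tau'\}$, homogeneity gives $F'(A\tau)=F(\tau)$ almost surely. The set of $t\in\Delta$ with $At\geq0$ and $F'(At)=F(t)$ is closed, so it contains $\Omega$. Homogeneity extends the conclusion to positive multiples.
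\end{proof}

The map $A$ is open. It therefore sends the cone over any open subset of $\Delta$ contained in $\Omega$ into $\Rp$.

\begin{lemma}\label{lem:normalizer}
Suppose that both models satisfy \textup{(C1)} and that $A^{-1}\sigma A\in S_g$ for every transposition $\sigma$. Then \eqref{eq:conclusion} holds for some $\kappa>0$.
\end{lemma}

\begin{proof}
Conjugation by $A$ is an automorphism of $S_g$. It preserves traces, so it maps transpositions to transpositions and is therefore inner. The matrices commuting with $S_g$ are the linear combinations of $P$ and $J$. Hence $A=\Pi(\kappa P+\lambda J)$ for some $\Pi\in S_g$ and nonzero $\kappa,\lambda$. From $Mu=M'Au=\lambda M'u$ we obtain $\lambda=1$. Thus
\begin{equation}\label{eq:Mprime}
M'=\kappa^{-1}M\Pi^{-1}+(1-\kappa^{-1})Mu\mathbf 1^\top.
\end{equation}
If $g=2$, the transposition acts as $-I$ on $V$, so we may choose $\Pi$ to make $\kappa>0$. If $g\geq3$ and $\kappa<0$, put $c=-1/\kappa$. Then
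\[
M'+cM\Pi^{-1}=(1+c)Mu\mathbf 1^\top .
\]
Both terms on the left are nonnegative. Every entry in row $j$ of $M'$ or of $cM$ is therefore at most $(1+c)(Mu)_j$. Summing diagonal entries gives $\tr M'\leq1+c$ and $c\tr M\leq1+c$. By (C1), the first inequality forces $c>1$ and the second forces $c<1$. Hence $\kappa>0$.

By \eqref{eq:Mprime}, $\tr(M'\Pi_1)=\kappa^{-1}\tr(M\Pi^{-1}\Pi_1)+1-\kappa^{-1}$ for $\Pi_1\in S_g$. This is uniquely maximized at $\Pi_1=\Pi$, so (C1) for $M'$ gives $\Pi=I$. Thus $A=J+\kappa P$, and Lemma~\ref{lem:transfer} yields \eqref{eq:conclusion}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{supp:rigid}

Let $O$ be a connected open set with closure $\Omega$, and let $\sigma$ exchange $j$ and $k$. By Lemma~\ref{lem:transfer} and (C2) for the second model, the function $t\mapsto(At)_j-(At)_k$ takes both signs on $\Omega$, and hence on $O$. It therefore vanishes at some $t_0\in O$.

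The matrix $L=A^{-1}\sigma A$ fixes $t_0$. For all $x$ near $t_0$, both $x$ and $Lx$ lie in the open cone over $O$, and
\[
F(Lx)=F'(ALx)=F'(\sigma Ax)=F'(Ax)=F(x).
\]
Rigidity gives $L\in S_g$. Since $\sigma$ was arbitrary, Lemma~\ref{lem:normalizer} applies. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{supp:entropy}

\begin{lemma}\label{lem:logs}
Let $g\geq3$, and let $U$ be a nonempty open subset of $\Delta$. Let $\lambda_1,\ldots,\lambda_m$ be nonconstant, pairwise nonproportional affine functions on $\{|t|=1\}$ that are positive on $U$, with $\lambda_k(t)=t_k$ for $k\leq g$. Put $L_i=\log\lambda_i$.
\begin{enumerate}
\item[\textup{(a)}] The $L_i$ are algebraically independent over the rational functions of $t$.
\item[\textup{(b)}] If $Q$ is a rational function and $Q(L_1,\ldots,L_m)$ is a function of $H$ on $U$, then $Q$ is constant.
\end{enumerate}
\end{lemma}

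\begin{proof}
(a) Suppose that $\Gamma\{t,L(t)\}=0$ on $U$, where $\Gamma$ is a polynomial and $t$ is expressed in $g-1$ affine coordinates. Continue the identity analytically in the complement of the distinct complex hyperplanes $\{\lambda_i=0\}$. A loop around the $i$th hyperplane alone adds $2\pi\sqrt{-1}$ to $L_i$ and leaves the other logarithms unchanged. Hence $\Gamma\{t,L(t)+2\pi\sqrt{-1}\,\nu\}=0$ for all $\nu\in\mathbb Z^m$ and $t\in U$. This forces $\Gamma=0$.

(b) The function $Q(L)$ is constant on the level sets of $H$ in $U$, so $d\{Q(L)\}\wedge dH=0$. On the simplex, $dH=-\sum_{k\leq g}L_k\,dt_k$. Therefore
\[
\sum_{i=1}^m\frac1{\lambda_i(t)}\,\partial_iQ(L)\;d\lambda_i\wedge\sum_{k\leq g}L_k\,dt_k=0.
\]
By (a), this is an identity in the independent variables $t$ and $L$. The functions $1/\lambda_i$ have distinct poles and are linearly independent, so each summand vanishes. The forms $dt_k$ span a space of dimension $g-1\geq2$. Hence $d\lambda_i\wedge\sum_kL_k\,dt_k$ is a nonzero polynomial in $L$, and $\partial_iQ=0$ for every $i$.
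\end{proof}

\begin{lemma}\label{lem:entropy}
Let $g\geq3$, and let $r,r'$ be entropy mechanisms with $r$ nowhere flat. Suppose that a nonsingular $A$ maps a nonempty open set $U\subset\Rp$ into $\Rp$ and that $F'(Ax)=F(x)$ on $U$. Then $A$ is a positive multiple of a permutation matrix.
\end{lemma}

\begin{proof}
By homogeneity we may take $U$ to be a cone, and we shrink it to smaller open cones as needed. Put $w=Ax$, $s=|x|$, $\ell=|w|$, and
\[
E=\sum_kx_k\log(x_k/s),\qquad E'=\sum_jw_j\log(w_j/\ell),\qquad e=E/s,\qquad e'=E'/\ell.
\]
The hypothesis reads $s\varphi(e)=\ell\psi(e')$, where $\varphi$ and $\psi$ are positive and continuously differentiable. Since $r$ is nowhere flat and $e$ is nonconstant on $U$, we may assume that $\dot\varphi(e)\neq0$ on $U$. We have
\[
dE=\sum_k\log(x_k/s)\,dx_k,\qquad dE'=\sum_j\log(w_j/\ell)\,dw_j.
\]
Let $\mathbb L$ be the field generated over $\mathbb R$ by the logarithms of $x_k/s$, $w_j/s$, and $\ell/s$. After removal of constant and proportional arguments, these generators have the form considered in Lemma~\ref{lem:logs}. The coefficients of $ds$, $d\ell$, $dE$, and $dE'$ lie in $\mathbb L$. We first show that
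\begin{equation}\label{eq:affine}
E-cE'\ \text{is linear on an open set, for some constant }c.
\end{equation}

\emph{Case 1: $\ell$ is not proportional to $s$.} Differentiation gives
\begin{equation}\label{eq:dF}
(\varphi-e\dot\varphi)\,ds+\dot\varphi\,dE=(\psi-e'\dot\psi)\,d\ell+\dot\psi\,dE'.
\end{equation}
The $g\geq3$ functions $\log(w_j/\ell)$ are linearly independent by Lemma~\ref{lem:logs}(a). Thus $dE'$ does not remain in the fixed plane spanned by $ds$ and $d\ell$, and we may assume that $ds\wedge d\ell\wedge dE'\neq0$ on $U$. Taking the wedge product of \eqref{eq:dF} with $d\ell\wedge dE'$ gives
\[
\Bigl\{\frac{\varphi(e)}{\dot\varphi(e)}-e\Bigr\}\,ds\wedge d\ell\wedge dE'=-dE\wedge d\ell\wedge dE'.
\]
The expression in braces belongs to $\mathbb L$ and is a function of entropy. By Lemma~\ref{lem:logs}(b), it equals a constant $c_0$. Solving $\varphi=(e+c_0)\dot\varphi$ gives $F=c_1(E+c_0s)$ locally, with $c_1\neq0$.

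Since $E$ is not linear on any open set, $\dot\psi(e')$ cannot vanish identically there. Shrink $U$ so that $\dot\psi(e')\neq0$, and exchange the roles of $x$ and $w$. This gives $F=c_1'(E'+c_0'\ell)$ on a smaller open set, proving \eqref{eq:affine}.

\emph{Case 2: $\ell$ is proportional to $s$.} Inverting $\varphi$ locally gives $e=\vartheta(e')$ with $\vartheta$ continuously differentiable. On the simplex $s=1$ we have $de=\dot\vartheta(e')\,de'$, and both forms have coefficients in $\mathbb L$. Hence $\dot\vartheta(e')\in\mathbb L$ on an open set where $de'\neq0$. Lemma~\ref{lem:logs}(b), applied in the affine coordinates $w/\ell$, shows that $\dot\vartheta(e')$ is constant. Thus $e$ is an affine function of $e'$, and multiplication by $s$ gives \eqref{eq:affine}.

Taking Hessians in \eqref{eq:affine} yields the identity of quadratic forms
\[
\sum_k\frac{(dx_k)^2}{x_k}-\frac{(ds)^2}{s}
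=c\Bigl\{\sum_j\frac{(dw_j)^2}{w_j}-\frac{(d\ell)^2}{\ell}\Bigr\}.
\]
The $g+1$ denominators on each side are pairwise nonproportional. Reciprocals of pairwise nonproportional linear forms are linearly independent, so the terms on the two sides agree up to order. On $U$, the left side has $g$ positive semidefinite terms and one negative semidefinite term. Hence $c>0$, and each $x_k$ equals $cw_j$ for exactly one $j$. Thus $cA\in S_g$.
\end{proof}

To prove the theorem, apply Lemmas~\ref{lem:transfer} and \ref{lem:entropy} on the cone over the given open set. They give $M=cM'\Pi$ with $c>0$ and $\Pi\in S_g$. The normalization $|Mu|=|M'u|=1$ gives $c=1$. If $\Pi\neq I$, then (C1) gives both $\tr M<\tr M'$ and $\tr M'<\tr M$. Hence $A=I$, and $\tau'=\tau$ almost surely. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:rigid}}\label{supp:examples}

(a) Write $F_q$ for the function \eqref{eq:gauge} associated with $r_0e^q$, and set $N=g^2+1$. Call two points of $\Rp$ \emph{unrelated} if neither is a positive multiple of a permutation of the other. Power sums of degree at most $g$ separate the $S_g$-orbits in $\Delta$. Lagrange products of $2N-1$ affine functions of these power sums lie in $\mathcal P$. Hence $\mathcal P$ interpolates arbitrary values at any $2N$ distinct orbits.

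Fix $x_1,\ldots,x_N\in\Rp$ with rational coordinates. Let $\mathcal G$ be the open set of nonsingular $L$ for which the $2N$ points $x_i,Lx_i$ lie in $\Rp$ and are pairwise unrelated. The map
\[
\mathcal G\times\mathcal P\to\mathbb R^N,\qquad
(L,q)\mapsto\{\log F_q(Lx_i)-\log F_q(x_i)\}_{i=1}^N,
\]
is continuously differentiable. By interpolation, its derivative in $q$ is surjective. Its zero set is therefore empty or a $C^1$ manifold of dimension $g^2+\dim\mathcal P-N=\dim\mathcal P-1$. The projection of this set to $\mathcal P$ is null. Let $\mathcal N$ be the countable union of these projections over all rational tuples.

Suppose that $r_0e^q$ is not rigid, so that $F_q\circ L=F_q$ on an open set $U$ for some $L\notin S_g$. Then $L$ is not of the form $c\Pi$, since positivity and homogeneity would force $c=1$. Each condition that $Lx_i$ be parallel to $\Pi x_i$ therefore defines a proper algebraic subset of $(\mathbb R^g)^N$. So does each relation between points with different indices. The open set $U^N$ contains a rational tuple outside these finitely many subsets. Hence $q\in\mathcal N$.

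(b) The function $F$ is real-analytic on $\Rp$ and continuous on its closure away from zero. In the notation of \eqref{eq:dF},
\[
\partial F/\partial x_k=\varphi-e\dot\varphi+\dot\varphi\log(x_k/s),
\]
and $\dot\varphi$ is bounded and bounded away from zero. Thus $\nabla F$ is unbounded near every nonzero boundary point of $\Rp$.

If $F\circ L=F$ on an open set, then the identity extends analytically to the convex set $\Rp\cap L^{-1}\Rp$. If $L^{-1}\Rp$ were not contained in $\Rp$, it would contain a nonzero boundary point of $\Rp$. The function $F\circ L$ is smooth near that point, which is a contradiction. The same argument applies to $L^{-1}$, so $L\Rp=\Rp$. Hence $L$ permutes the positive coordinate rays. Since $F$ takes the same positive value at all coordinate vectors, $L\in S_g$.

(c) Lemma~\ref{lem:entropy} with $r'=r$ gives $L=c\Pi$, and homogeneity gives $c=1$. \hfill$\square$

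\subsection{Proof of Theorem~\ref{thm:classification}}\label{supp:classification}

We use two classical facts. First, $V$ and its second exterior power are irreducible representations of $S_g$ for $g\geq3$ \citep[Proposition~3.12]{fulton1991}. Second, every irreducible finite reflection group is dihedral or has type $A_n$, $B_n$, $D_n$, $E_6$, $E_7$, $E_8$, $F_4$, $H_3$, or $H_4$ \citep[Chapter~2]{humphreys1990}. Orders and root systems are taken from the latter source. Write $f(z)=r(u+z)$ and $f'(z)=r'(u+z)$.

\paragraph{Part (a): reduction to an orthogonal map.}
Both matrices have unit column sums, so $A$ preserves the hyperplane $\{|t|=1\}$ and the space $V$. By Lemma~\ref{lem:transfer}, $r'(At)=r(t)$ near $u$. Thus $Au$ is an interior local minimizer of $r'$. Since $r'$ is increasing, $Au=u$. If $g=2$, then $A$ commutes with $S_2$, and Lemma~\ref{lem:normalizer} completes the proof. Assume from now on that $g\geq3$, and let $A_0$ be the restriction of $A$ to $V$.

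We have $f'\circ A_0=f$ near zero, and zero is the unique minimizer of both $f$ and $f'$. For $c$ slightly above $f(0)$, the sets $D=\{f\leq c\}$ and $D'=\{f'\leq c\}$ are therefore compact neighborhoods of zero with $D'=A_0D$. Both are invariant under $S_g$. By irreducibility, the symmetric operators $\int_Dzz^\top dz$ and $\int_{D'}zz^\top dz$ are positive multiples of the identity on $V$. A change of variables shows that $A_0A_0^\top$ is also such a multiple. Hence $A_0$ is a positive multiple of some $Q\in O(V)$.

The set $D$ and the restriction of $f$ to $D$ are invariant under $S_g$ and under $Q^{-1}S_gQ$. By continuity, they are invariant under the closed group $G\subset O(V)$ generated by these two subgroups. Since $r$ is not exceptional, $G$ does not appear in Table~\ref{tab:groups}. We show that the two subgroups coincide.

\paragraph{Part (a): the possible groups.}
If $G$ were infinite, its Lie algebra would be a nonzero $S_g$-invariant subspace of the skew-symmetric operators on $V$. This space is the second exterior power of $V$ and is irreducible. Then $G$ would contain all rotations and a reflection, so $G=O(V)$, which is excluded. This dichotomy is a special case of a theorem of \citet{eaton1977}.

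Thus $G$ is an irreducible finite reflection group of rank $n=g-1$. If $n=2$, it is dihedral of order $6m$, and the table forces $G=S_3$. Let $n\geq3$. Type $H_3$ has no element of order four and cannot contain $S_4$. Types $F_4$ and $E_6$ have orders $1152$ and $51840$, which are not divisible by $5$ and $7$, respectively. Types $H_4$, $E_7$, and $E_8$ are in the table. If $G$ has type $A_n$, its order is $g!$, so both subgroups equal $G$.

It remains to consider types $B_n$ and $D_n\subset B_n$. In a suitable orthonormal basis $\varepsilon_1,\ldots,\varepsilon_n$, the reflections of $B_n$ have roots $\pm\varepsilon_i$ or $\pm\varepsilon_i\pm\varepsilon_j$. Those of the first kind form a conjugacy class and commute with one another. The reflections in either copy of $S_g$ are mutually conjugate and do not all commute, so they are of the second kind.

Each copy has $n$ roots of squared length two with pairwise inner products one, namely the vectors $e_k-e_g$ or their images, where $e_k$ denotes a coordinate vector. The index pairs $\{i,j\}$ of these roots must meet pairwise in exactly one index. Such pairs either share a common index, which permits at most $n-1$ pairs, or form a triangle. Hence $n=3$. There are exactly six reflections of the second kind in $B_3$, and each copy of $S_4$ contains six reflections. The copies again coincide.

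Since $Au=u$, it follows that $A^{-1}S_gA=S_g$ on $\mathbb R^g$. Lemma~\ref{lem:normalizer} proves (a).

\paragraph{Part (b): the confusion matrices.}
Let $G$ be a group in the table under which $f$ is locally invariant. Extend operators on $V$ by zero on $u$, so that $P$ represents the identity on $V$. We construct
\[
M=J+cT,\qquad M'=J+c'T',\qquad T,T'\in O(V),\quad c,c'>0,
\]
such that $Q=T'^{-1}T$ is not the identity and $Q^{-1}S_gQ\subset G$. These matrices are nonsingular and have unit column sums. We check that they are nonnegative, have trace greater than two, and have each diagonal entry strictly largest in its column. These properties imply (C1).

If $G=O(V)$, take $M=I$, $c'=3/4$, and $T'\neq P$ sufficiently close to $P$. All the required inequalities are strict at $T'=P$.

If $G$ is dihedral of order $6m$, let $Q$ be the rotation through $2\alpha=\pi/(3m)$. It permutes the mirror lines and so normalizes $G$. If $G$ has type $H_4$, it is the full symmetry group of the $120$ unit icosians. Let $Q\in G$ be left multiplication by one of them with real part $\cos2\alpha$, where $\alpha=\pi/10$. In both cases $Q=\cos(2\alpha)P+\sin(2\alpha)K$, with $K$ skew-symmetric and orthogonal on $V$. Take
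\[
T=\cos(\alpha)P+\sin(\alpha)K,\qquad T'=\cos(\alpha)P-\sin(\alpha)K,\qquad c'=c.
\]
The matrix $K$ has zero diagonal and entries of absolute value at most $1-1/g$. Since $\alpha<\pi/4$, the diagonal entries of $M$ and $M'$ dominate their columns. The other requirements follow from
\[
c\{1+(g-1)\sin\alpha\}\leq1,\qquad c(g-1)\cos\alpha>1.
\]
These hold with $c=0.6$ when $g=3$ and $\alpha\leq\pi/12$, and with $c=0.4$ when $g=5$ and $\alpha=\pi/10$.

If $G$ has type $E_7$ or $E_8$, scale its roots to have squared length two. They include all $e_j-e_k$. Any other root $\beta$ has inner product $0$ or $\pm1$ with each of these, so its coordinates take two values differing by one. If the larger value occurs $k$ times, then $k(g-k)/g=2$. Up to order and sign,
\[
\beta=\tfrac12(1,1,1,1,-1,-1,-1,-1)^\top\quad\text{or}\quad
\beta=\tfrac13(2,2,2,-1,-1,-1,-1,-1,-1)^\top.
\]
Take $M=I$, $T'=Q=P-\beta\beta^\top\in G$, and $c'=1/(g-4)$. The off-diagonal entries of $Q$ lie in $\{-3/8,1/8\}$ for $g=8$ and in $\{-5/9,-2/9,1/9\}$ for $g=9$. Its diagonal entries are at least $4/9$, and its trace is $g-3$. Thus $M'$ is nonnegative, its diagonal dominates its columns, and $\tr M'=1+(g-3)/(g-4)>2$.

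\paragraph{Part (b): the two models.}
Put $\kappa=c/c'$. Choose $\rho>0$ so that $f$ is $G$-invariant on $\{\|z\|\leq\rho\}$ and the closed balls about $u$ of radii $\rho$ and $\kappa\rho$ lie in $\Delta^\circ$. Let $Y$ be uniform on $\{z\in V:\|z\|\leq\rho\}$, and define
\[
\tau(y)=u+y,\qquad\tau'(y)=u+\kappa Qy,\qquad
r'(u+z)=f(\kappa^{-1}Q^{-1}\bar z)+\epsilon\|z-\bar z\|,
\]
where $\bar z$ is the projection of $z$ onto the ball of radius $\kappa\rho$. The mechanism $r'$ is symmetric because $Q^{-1}S_gQ\subset G$. It is increasing, and it is at most one for small $\epsilon>0$ because $r<1$ on $\Delta^\circ$. Both models belong to $\mathcal M$. They are equivalent because $M'\tau'=M\tau$ and $r'(\tau')=r(\tau)$.

Posterior ties have probability zero in both models. If the Bayes classifiers agreed almost surely, $Q$ would preserve each set $\{\|z\|\leq\rho,\ z_k=\max_jz_j\}$ up to a null set. It would then fix the centroid of that set, which is a positive multiple of $Pe_k$. These vectors span $V$, so $Q$ would be the identity, a contradiction. \hfill$\square$

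\medskip
The inclusions in Table~\ref{tab:groups} all exist. The vectors $e_j-e_k$ and the permutations of $\pm\beta$ above form the standard root systems $E_7$ and $E_8$. For $H_4$, let $\phi$ be the golden ratio. The vector $(1,0,0,0)$ and the three vectors obtained from $\frac12(1,0,\phi^{-1},\phi)$ by cycling the last three coordinates belong to an $H_4$ root system. Their pairwise inner products are $\frac12$, so their reflections generate $S_5$ in its standard representation.

\subsection{Proof of Theorem~\ref{thm:rate}}\label{supp:rate}

Put $m=g^2-2$. A \emph{configuration} is a tuple $\omega=(y_i,y_i',\sigma_i,I_i)_{i=1}^m$, where $y_i,y_i'\in\mathcal Y$, $\sigma_i$ is a transposition, and $I_i$ is a set of $g-1$ feature coordinates. Let $\xi$ consist of a $g\times g$ matrix $B$ and the $I_i$-coordinates of the points $y_i'$. All other parts of $\omega$ are held fixed when $\xi$ varies. For a function $w:\mathcal Y\to\mathbb R^g$, define
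\[
\Psi_\omega(\xi;w)=\Bigl(\{Bw(y_i')-\sigma_iBw(y_i)\}_{i=1}^m,\ \|PB\|^2-1,\ \|JB\|^2-1\Bigr).
\]
This is a square system, since $g^2+m(g-1)=mg+2$. It vanishes when $w=v$, $B=B_0$, and every $(y_i,y_i')$ is a mirror pair for $\sigma_i$.

\paragraph{A nonsingular configuration exists.}
The set $O=\tau(\mathcal Y^\circ)$ is open and connected. By (C2), it meets the fixed hyperplane of each transposition $\sigma$, so $O\cap\sigma O$ is nonempty and open. For $t\in O\cap\sigma O$ and $x=r(t)t$, define a linear functional on $g\times g$ matrices by
\[
\Lambda_{\sigma,t}(X)=\nabla F(x)^\top(\sigma X\sigma-X)x.
\]
Suppose that all these functionals vanish at $X$, and put $N=\sigma X\sigma-X$. By homogeneity, $\nabla F(x)^\top Nx=0$ on the cone over $O\cap\sigma O$. Hence $F(e^{\epsilon N}x)=F(x)$ on a smaller open set for all small $\epsilon$. Rigidity gives $e^{\epsilon N}\in S_g$ for all small $\epsilon$, so $N=0$. The common kernel is therefore exactly the span of $P$ and $J$.

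Choose $m$ linearly independent functionals $\Lambda_{\sigma_i,t_i}$. Choose $y_i,y_i'\in\mathcal Y^\circ$ with $\tau(y_i)=t_i$ and $\tau(y_i')=\sigma_it_i$. Choose $I_i$ so that the derivative of $\tau$ in those coordinates has rank $g-1$ at $y_i'$. Call this configuration $\omega_0$.

We claim that the Jacobian of $\Psi_{\omega_0}(\cdot;v)$ at this zero is nonsingular. Write $x(y)=r\{\tau(y)\}\tau(y)$ and $x_i=x(y_i)$. Express a perturbation of $B_0$ as $(aP+bJ)XM^{-1}$, and let $\delta_i$ be a perturbation of $y_i'$ in the coordinates $I_i$. A null vector of the Jacobian satisfies
\begin{equation}\label{eq:linearized}
X\sigma_ix_i-\sigma_iXx_i+Dx(y_i')\delta_i=0,\qquad i=1,\ldots,m.
\end{equation}
Since $F\{x(y)\}\equiv1$, the vector $\nabla F(\sigma_ix_i)=\sigma_i\nabla F(x_i)$ is orthogonal to the range of $Dx(y_i')$. Its inner product with \eqref{eq:linearized} gives $\Lambda_{\sigma_i,t_i}(X)=0$. Thus $X=c_1P+c_2J$. The last two components of $\Psi$ have derivatives $2c_1$ and $2c_2$ in this direction, so $X=0$. Finally, $\tau=x/|x|$, so \eqref{eq:linearized} and the choice of $I_i$ give $\delta_i=0$. This proves the claim.

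\paragraph{A consistent pilot.}
Let $d=\lceil\log n\rceil$, and divide at most $n/2$ queries equally among the points of the grid $\{0,1/d,\ldots,1\}^p$. By Hoeffding's inequality, the largest error of the empirical outcome frequencies is $O_p(n^{-1/3})$. Let $\widehat v$ be the tensor-product Bernstein polynomial of degree $d$ with these frequencies as coefficients.

The Bernstein polynomials of a $C^1$ function converge to it in $C^1$, with uniform error $O(d^{-1/2})$ in the function values. Errors in the coefficients affect each first derivative by at most $2d$ times their maximum. Hence $\widehat v\to v$ in $C^1$ in probability, and $\|\widehat v-v\|_\infty\leq d^{-1/3}$ with probability tending to one.

Let $\mathcal K_k$ be the set of triples $(\tau',r',M')$ with the following properties:
\begin{itemize}
\item $\tau':\mathcal Y\to\Delta$ is $k$-Lipschitz, and $\max_y\{\tau_j'(y)-\tau_l'(y)\}\geq1/k$ for all $j\neq l$;
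\item $r'$ is symmetric and $k$-Lipschitz, with values in $[1/k,k]$;
\item $M'\geq0$, $|M'u|=1$, the determinant of $M'$ has absolute value at least $1/k$, and the inequalities in (C1) hold with slack at least $1/k$.
\end{itemize}
These sets increase with $k$ and are compact in the uniform topology. The function $v'$ and the decoder depend continuously on the triple. Some $\mathcal K_k$ contains a triple with $v'=v$. Indeed, composing $r$ with the Euclidean projection onto $\{t\in\Delta:\min_jt_j\geq\delta\}$, for small $\delta>0$, gives a Lipschitz mechanism without changing $v$. Let $k_0$ be the least such $k$.

The rule finds the least $k\leq n$ for which some member of $\mathcal K_k$ has $\|v'-\widehat v\|_\infty\leq d^{-1/3}$. It lets $\widetilde B$ be the decoder of such a member. Here and below, the rule returns $I$ if a step is undefined. By compactness, the selected index is $k_0$ with probability tending to one. By Theorem~\ref{thm:rigid}, every member of $\mathcal K_{k_0}$ with $v'=v$ has decoder $B_0$. Compactness then gives $\widetilde B\to B_0$ in probability.

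\paragraph{Selection of the pairs.}
Put $t(y;B,w)=Bw(y)/|Bw(y)|$. Then
\[
t(y;B_0,v)=u+(a/b)\{\tau(y)-u\},
\]
and $t(\cdot;\widetilde B,\widehat v)$ converges to this function in $C^1$ in probability. Define $\gamma(\omega;B,w)$ as the minimum of the following quantities:
\begin{itemize}
\item the distances of the points $y_i'$ from the boundary of $\mathcal Y$;
\item the least singular values of the derivatives of $t(\cdot;B,w)$ in the coordinates $I_i$ at $y_i'$;
\item the least singular value of the Jacobian of $\Psi_\omega(\cdot;w)$ at $B$ and the points $y_i'$.
\end{itemize}
Then $\gamma_0=\gamma(\omega_0;B_0,v)>0$, and $\gamma(\omega;\widetilde B,\widehat v)-\gamma(\omega;B_0,v)\to0$ in probability, uniformly in $\omega$.

The rule chooses $\widehat\omega$ to maximize $\gamma(\omega;\widetilde B,\widehat v)$ over the compact set of configurations satisfying
\begin{equation}\label{eq:feasible}
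t(y_i';\widetilde B,\widehat v)=\sigma_i\,t(y_i;\widetilde B,\widehat v),\qquad i=1,\ldots,m.
\end{equation}
We use the inverse function theorem in the following form. Suppose that the derivative of a map between spaces of equal dimension has least singular value at least $\gamma$ at a point, and differs from its value there by at most $\gamma/2$ on a ball of radius $\rho$. Then any change in value of size $\epsilon\leq\gamma\rho/2$ is achieved by moving at most $2\epsilon/\gamma$.

Applied to $t(\cdot;\widetilde B,\widehat v)$, this shows that moving the $I_i$-coordinates of the points $y_i'$ of $\omega_0$ by $o_p(1)$ produces a solution of \eqref{eq:feasible}. Hence $\gamma(\widehat\omega;\widetilde B,\widehat v)\geq\gamma_0/2$ with probability tending to one. Now apply the same statement to $t(\cdot;B_0,v)$, whose derivative is uniformly continuous. Moving the $I_i$-coordinates of the points $y_i'$ of $\widehat\omega$ by $o_p(1)$ produces exact mirror pairs.

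Let $\xi_0$ consist of $\widetilde B$ and the selected coordinates, and let $\widehat N$ be the inverse of the Jacobian of $\Psi_{\widehat\omega}(\cdot;\widehat v)$ at $\xi_0$. We have shown that $\Psi=\Psi_{\widehat\omega}(\cdot;v)$ has a zero $\xi^*$ with matrix component $B_0$ and $\xi_0-\xi^*=o_p(1)$. By uniform continuity of $Dv$, there is a fixed $\rho>0$ such that, with probability tending to one, the ball $\|\xi-\xi^*\|\leq\rho$ involves only points of $\mathcal Y$, and
\begin{equation}\label{eq:contraction}
\|\widehat N\|_{\mathrm{op}}\leq2/\gamma_0,\qquad
\sup_{\|\xi-\xi^*\|\leq\rho}\|I-\widehat ND\Psi(\xi)\|_{\mathrm{op}}\leq\tfrac14,\qquad
\|\xi_0-\xi^*\|\leq\rho.
\end{equation}
Condition on a pilot for which these statements hold.

\paragraph{Sequential refinement.}
The last step is a batched form of stochastic approximation \citep{robbins1951}. Set $L=\lceil\frac12\log_2n\rceil$ and $n_l=\lfloor n2^{l-L}/(8m)\rfloor$. At stage $l=1,\ldots,L$, make $n_l$ queries at each of the $2m$ current points. This uses at most $n/2$ queries in total. Substitute the empirical frequencies for $v$ in $\Psi(\xi_{l-1})$ to obtain $\widehat\Psi_l$, and set
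\[
\xi_l=\xi_{l-1}-\widehat N\widehat\Psi_l.
\]
The output $\widehat B_n$ is the matrix component of $\xi_L$.

Let $\zeta_l=\|\widehat N\{\widehat\Psi_l-\Psi(\xi_{l-1})\}\|$ if all earlier iterates lie in the ball, and let $\zeta_l=0$ otherwise. The function $\Psi$ is affine in the values of $v$, with coefficients bounded on the ball. Hence $E\zeta_l\leq C_1n_l^{-1/2}$, with $C_1$ independent of the pilot. While the iterates remain in the ball, \eqref{eq:contraction} gives
\[
\|\xi_l-\xi^*\|\leq\tfrac14\|\xi_{l-1}-\xi^*\|+\zeta_l.
\]
Since $\sum_ln_l^{-1/2}=O(n^{-1/4})$, Markov's inequality shows that $\max_l\zeta_l\leq3\rho/4$ with probability tending to one. On that event no iterate leaves the ball, and
\[
\|\widehat B_n-B_0\|\leq4^{-L}\rho+\sum_{l=1}^L4^{l-L}\zeta_l.
\]
The first term is at most $\rho/n$. The expectation of the second is at most a constant times $n^{-1/2}\sum_{j\geq0}2^{-3j/2}$. Markov's inequality and averaging over the pilot complete the proof. \hfill$\square$

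\subsection{Proof of Corollary~\ref{cor:simulation}}\label{supp:simulation}

Spend $N=kn$ queries on the rule of Theorem~\ref{thm:rate}, where the integer $k$ is chosen below. Put $D_0=PB_0$ and $\widehat D=P\widehat B_N/\max(1,\|P\widehat B_N\|)$. Since $\|D_0\|=1$, there are constants $c$ and $N_0$ such that, for $N\geq N_0$,
\[
\Pr(\|\widehat D-D_0\|\leq cN^{-1/2})\geq1-\epsilon/2.
\]
To simulate a reference label at $y$, query the actual oracle once at $y$. If it reports $j$, draw a label from $u+(2g)^{-1}\widehat De_j$. If it abstains, draw a label from $u$. These are probability vectors, and the resulting label has law $u+(2g)^{-1}\widehat Dv(y)$.

Every component of $\bar\tau(y)$ is at least $1/(2g)$, and $\|v(y)\|\leq1$. Bounding Kullback--Leibler divergence by chi-squared divergence shows that the simulated label has divergence at most $\|\widehat D-D_0\|^2/(2g)$ from the reference label, uniformly in $y$. Condition on a value of $\widehat D$ in the event above. By the chain rule, the divergence between the two transcripts of any adaptive $n$-query procedure is at most $c^2/(2gk)$. For a sufficiently large $k\geq N_0$, Pinsker's inequality bounds their total variation distance by $\epsilon/2$. Averaging over $\widehat D$ proves the claim with $C=k+1$. \hfill$\square$

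\end{document}
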